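# When Can the Extreme Treatment Effect Be Estimated? A Classification by the Shape of the Treatment Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extreme treatment effect $\omega$ is the asymptotic slope of a dose–response function. It is identified when the treatment is unconfounded and has a generalized Pareto tail with covariate-dependent parameters $\theta(x)=(\tau(x),\sigma(x),\gamma(x))$. The function $\theta$ can always be estimated consistently, and so can $\omega$ when $\theta$ is known. We show that $\omega$ may nevertheless have no consistent estimator, and we determine exactly when, in terms of the set $\Gamma$ of admissible shapes $\gamma$. If $\theta$ is continuous, a consistent estimator exists if and only if $\Gamma$ contains no interval $[0,\varepsilon]$. If $\theta$ is only measurable, one exists if and only if $0\notin\Gamma$ and no point of $\Gamma$ is a limit of points of $\Gamma$ of larger modulus. The negative results concern pointwise consistency and rest on exact mixture identities within the generalized Pareto family. The positive results use threshold rules that control residual confounding from the treatment data alone.

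## 1 Introduction

Many causal questions concern doses that nobody has received, such as an overdose of a drug or a rainfall above the historical record. The relevant feature of the dose–response function $\mu(t)$ is then its asymptotic slope $\omega$. Confounding is especially troublesome in this region, because a small subpopulation can supply almost all of the large doses.

Bodik (2024) proposed a two-step method in the spirit of the propensity function of Imai and van Dyk (2004). The first step fits a generalized Pareto distribution (GPD) with parameters $\theta(X)$ to the tail of the treatment $T$ given the confounders $X$. The second fits a line $\alpha(\theta(X))+\beta(\theta(X))t$ to the outcome. His consistency theorem for nonlinear models assumes an exact GPD tail, compactly supported confounders and continuous $\theta,\alpha,\beta$. It also takes consistent estimators of these three functions as given.

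In this paper, we ask whether a consistent estimator of $\omega$ exists at all. One expects so, since each of the two steps is feasible on its own (Lemma 1). However, the threshold has to diverge, and a diverging threshold amplifies the error of the first step. Whether the data reveal how far the threshold can safely be raised depends on the admissible shapes, and Theorem 1 gives the complete answer. In particular, no estimator is consistent for all laws satisfying the distributional hypotheses just listed. With a constant unknown shape, as is customary in applications, there is one.

Much of the literature on causal effects and extremes concerns a binary treatment (Deuber et al., 2024; Tan et al., 2025). Bodik and Thams (2026) use extreme treatments to remove hidden confounding, whereas all our confounders are observed. Local estimators of conditional tails, such as those of Gardes et al. (2010), rely on conditions that tie the window and the threshold to the oscillation of the tail in $x$. The Hölder case of Theorem 1 is of this familiar kind and is included for comparison. Yang (2025) shows that exceedances concentrate on the covariate values with the heaviest tail, and notes that local methods are less affected. We find that localisation does not always suffice. Bobbia and Stoev (2026) prove an analogue of the universal consistency theorem of Stone (1977) for predicting extremes. Their target is defined under the law of the extreme observations, whereas $\omega$ is an average over the whole population.

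The closest impossibility results that we know are of two kinds. Robins and Ritov (1997) and Aronow et al. (2021) rule out *uniformly* consistent estimation of average effects without smoothness. Beirlant and Devroye (1999) and Mossel and Ohannessian (2015) rule out consistent estimation of certain tail quantities over nonparametric families of tails. We rule out even *pointwise* consistency, with a three-parameter tail model that holds exactly, and we give a consistent estimator in every remaining case.

Section 2 fixes the notation. Section 3 states the classification and its negative half, and Section 4 presents the estimators. Section 5 gives examples. The proofs are in three appendices: Appendix A treats consistency, Appendix B the continuous counterexample, and Appendix C the measurable one.

## 2 Problem statement, notation and preliminaries

We observe independent copies of $(X,T,Y)$. The confounders $X$ have an arbitrary unknown law $P_X$ on $\mathcal X=[0,1]^d$. With potential outcomes $Y(t)$ and $Y=Y(T)$, put
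$$\mu(t)=\mathbb E[Y(t)],\qquad \mu_x(t)=\mathbb E[Y(t)\mid X=x].$$
All conditional laws of $T$ have the same known right endpoint $\tau_R$. After a shift, $\tau_R\in\{1,\infty\}$. Our targets are
$$\omega_x=\lim_{t\uparrow\tau_R}\frac{\mu_x(t)}{t},\qquad \omega=\lim_{t\uparrow\tau_R}\frac{\mu(t)}{t}.$$
For $\tau_R=\infty$, $\omega$ equals $\lim_{t\to\infty}[\mu(t+1)-\mu(t)]$ whenever that limit also exists. For $\tau_R=1$, it is the mean response at the endpoint.

We call $\omega$ **estimable** on a class of laws if some sequence of estimators converges to $\omega$ in probability under each law in the class. No rate and no uniformity are required.

### 2.1 Classical assumptions

We assume unconfoundedness throughout: the law of $Y(t)$ given $X=x$ is a version of the law of $Y$ given $T=t,\ X=x$. The positivity we need is part of Assumption 1 below.

### 2.2 Extreme value theory

For a rate $\lambda>0$ and a shape $\gamma\in\mathbb R$, the GPD survival function is
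$$G_{\lambda,\gamma}(v)=(1+\gamma\lambda v)_+^{-1/\gamma},\qquad G_{\lambda,0}(v)=e^{-\lambda v},\qquad v\ge0.$$
Fix $q\in(0,1)$. We say that $T$ has a *GPD tail with parameter* $\theta=(\tau,\sigma,\gamma)$ if
$$P(T>t)=(1-q)\,G_{1/\sigma,\gamma}(t-\tau)\qquad\text{for all }t\ge\tau .$$
Such a tail is asymptotically exponential on the *matched scale* $\psi$ given in the following table.

| Domain | $\psi(s)$ | $a$ | $c$ | $\kappa$ |
|---|---|---|---|---|
| Fréchet, $\gamma>0$ | $e^s$ | $1/\gamma$ | $(1-q)(\sigma/\gamma)^{1/\gamma}$ | $(1-q)G_{1/\sigma,\gamma}(1+\lvert\tau\rvert)$ |
| Gumbel, $\gamma=0$ | $s$ | $1/\sigma$ | $(1-q)e^{\tau/\sigma}$ | $\min(1-q,c)$ |
| Weibull, $\gamma<0$, $\tau-\sigma/\gamma=1$ | $1-e^{-s}$ | $1/\lvert\gamma\rvert$ | $(1-q)(\sigma/\lvert\gamma\rvert)^{1/\gamma}$ | $\min(1-q,c)$ |

Direct substitution gives
$$e^{as}P(T>\psi(s))\to c\ \ \text{as }s\to\infty,\qquad e^{as}P(T>\psi(s))\ge\kappa\ \ \text{for all }s\ge0. \tag{1}$$
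Within each domain, $a,c,\kappa$ are continuous in $\theta$, and the convergence in (1) is locally uniform in $\theta$.

The quantiles of $T$ at the levels $1-(1-q)2^{-j}$ are
$$u_j=\tau+\sigma\,\frac{2^{j\gamma}-1}{\gamma},\qquad j=1,2,3. \tag{2}$$
Since $2^\gamma=(u_3-u_2)/(u_2-u_1)$, they determine $\theta$ continuously. This is the idea of Pickands (1975).

## 3 The tail framework and its limits

### 3.1 Assumptions

Let $\Gamma$ be a nonempty set of shapes, with $\Gamma\subseteq[0,\infty)$ if $\tau_R=\infty$ and $\Gamma\subseteq(-\infty,0)$ if $\tau_R=1$. Both $\Gamma$ and $q$ are known.

**Assumption 1 (Exact GPD tail).** There is a Borel function $\theta:\mathcal X\to\mathbb R\times(0,\infty)\times\Gamma$ such that, for every $x$, the law of $T$ given $X=x$ has a GPD tail with parameter $\theta(x)$ and endpoint $\tau_R$.

**Assumption 2 (Linearity in the tail).** The limit $\omega_x$ exists for every $x$. For some unknown $K<\infty$, we have $\mathbb E[Y(t)^2\mid X=x]\le K^2\max(1,t^2)$ for all $t$ and $x$.

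Let $\mathcal P_{\rm meas}(\Gamma)$ be the class of laws satisfying both assumptions. Let $\mathcal P_{\rm cont}(\Gamma)$ be the subclass with continuous $\theta$, and $\mathcal P_{\rm Hol}(\Gamma)$ the subclass with Hölder continuous $\theta$, of unknown exponent and constant. Write $Z=Y/\max(1,|T|)$.

**Lemma 1 (Each step is feasible).** *For every $\Gamma$ and every law in $\mathcal P_{\rm meas}(\Gamma)$, the following hold.*

1. *The effects are identified: $\omega_x=\lim_{t\uparrow\tau_R}\mathbb E[Z\mid T>t,X=x]$ and $\omega=\mathbb E[\omega_X]$.*
2. *The estimator $\hat\theta(x)$ of Section 4 converges to $\theta(x)$ in probability for $P_X$-almost every $x$.*
3. *If $\theta$ is known, the mean of the $Z_i$ for which $T_i$ exceeds its conditional $(1-n^{-1/2})$-quantile is consistent for $\omega$.*

### 3.2 Which shapes allow consistent estimation

**Theorem 1 (Classification).** *For every $d\ge1$ and every $\Gamma$, the following hold.*

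*(a) $\omega$ is estimable on $\mathcal P_{\rm Hol}(\Gamma)$.*

*(b) $\omega$ is estimable on $\mathcal P_{\rm cont}(\Gamma)$ if and only if $\Gamma$ contains no interval $[0,\varepsilon]$ with $\varepsilon>0$.*

*(c) $\omega$ is estimable on $\mathcal P_{\rm meas}(\Gamma)$ if and only if $0\notin\Gamma$ and there are no $\gamma,\gamma_1,\gamma_2,\ldots\in\Gamma$ with $\gamma_k\to\gamma$ and $|\gamma_k|>|\gamma|$ for all $k$.*

Necessity follows from Theorems 2 and 3, and sufficiency from Theorem 4. The counterexamples have $d=1$, and appending zeros to $X$ covers larger $d$. In them, $X$ and $U$ are uniform on $[0,1]$ and $\varepsilon_Y$ is standard normal. The three variables $U$, $\varepsilon_Y$ and $(X,T)$ are independent.

### 3.3 Continuous parameters: failure at the Gumbel boundary

A GPD with positive shape is a gamma mixture of exponential laws (Harris, 1968). The gamma mixing law has unbounded support, so a continuous $\theta$ cannot reproduce it within a small neighbourhood. The next lemma gives an exact mixture whose components all have nearly the same parameters.

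**Lemma 2 (A local mixture identity).** *Let $0<\delta\le1/4$ and let $N\ge\delta^{-3}$ be an integer. There is a random pair $(\Lambda,\Xi)$ such that*
$$|\Lambda-1|\le2\delta,\qquad 0\le\Xi\le1/N,\qquad P(\Xi>0)\le\delta,\qquad \mathbb E\,G_{\Lambda,\Xi}=G_{1,1/N}.$$
*If $V$ has conditional survival function $G_{\Lambda,\Xi}$, then $r(v)=P(\Xi>0\mid V=v)$ has a continuous version, and $r(v)\to1$ as $v\to\infty$.*

Thus a minority of size at most $\delta$ can supply almost all extreme doses while the GPD fit stays perfect. To exploit this, consider the model
$$T=X+V,\qquad P(V>v\mid X=x)=G_{\lambda(x),\gamma(x)}(v),\qquad Y(t)=t\big(1+\mathbb 1\{U\le p(t-X,X)\}\big)+\varepsilon_Y, \tag{3}$$
where $p:\mathbb R\times[0,1]\to[0,1]$. For $0<\varepsilon<1$, let $\mathcal D_\varepsilon$ consist of the laws (3) for which

- $\lambda$, $\gamma$ and $p$ are continuous;
- $|\log\lambda|\le\varepsilon$, $0\le\gamma\le\varepsilon$ and $\gamma\not\equiv0$;
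- $p_\infty(x)=\lim_{v\to\infty}p(v,x)$ exists for every $x$ and is continuous.

Then $\mathcal D_\varepsilon\subseteq\mathcal P_{\rm cont}([0,\varepsilon])$ and $\omega_x=1+p_\infty(x)$.

**Theorem 2.** *Let $\hat\omega_n$ be consistent under every law in $\mathcal D_\varepsilon$ for which $p(v,\cdot)\to p_\infty$ uniformly. Then there is a law in $\mathcal D_\varepsilon$ such that, for every $x$, $\mu_x(t)=t$ for all sufficiently large $t$, and yet*
$$\limsup_{n\to\infty}P(\hat\omega_n>2-\varepsilon)=1.$$
*This law has $\omega=1$, so $\omega$ is not estimable on $\mathcal D_\varepsilon$.*

**Remark 1.** Every law in $\mathcal D_\varepsilon$ satisfies Assumptions 1–4 of Bodik (2024) and the distributional hypotheses of the first consistency theorem in his Appendix D (see Appendix B.4). That theorem concludes that a fitted line converges pointwise to a function tail-equivalent to $\mu$, which makes its slope consistent for $\omega$. Theorem 2 does not contradict this implication. It shows that no procedure attains the conclusion throughout the model.

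### 3.4 Measurable parameters: failure with an exactly linear outcome

Without continuity, a transformed location model is enough. Fix a scale $\psi$ and a rate $a>0$, and put $b=a/q$. For $0<a'\le a$, let $W_{a'}=E/a'-E'/b$, where $E,E'$ are independent standard exponentials, independent of $X$. Consider
$$T=\psi\big(m(X)+W_a\big),\qquad Y(t)=\beta(X)\,t+\varepsilon_Y. \tag{4}$$
For $s\ge0$ we have $P(W_{a'}>s)=\frac{b}{a'+b}e^{-a's}$, and $\frac b{a'+b}\ge1-q$. Hence Assumption 1 holds in (4) with the *constant* shape $1/a$, $0$ or $-1/a$, according to $\psi$. The conditional density of $T$ is positive on all of $\psi(\mathbb R)$.

Let $\mathcal M$ be the complete metric space of Borel pairs $(m,\beta):[0,1]\to\mathbb R\times[1,2]$, modulo null sets, with distance $\int_0^1\min(1,|m-m'|+|\beta-\beta'|)\,dx$.

**Theorem 3.** *Suppose that the condition in Theorem 1(c) fails. Then there are $\psi$ and $a$ for which all laws (4) lie in $\mathcal P_{\rm meas}(\Gamma)$ and the following holds. If $\hat\omega_n$ is consistent on $\mathcal P_{\rm Hol}(\Gamma)$, then for all $(m,\beta)$ in a dense $G_\delta$ subset of $\mathcal M$, every $w\in[1,2]$ is the limit in probability of a subsequence of $\hat\omega_n$.*

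## 4 Inference and estimation

Suppose that we have $2n$ observations, discarding one if necessary. Divide $\mathcal X$ into dyadic cubes of side $2^{-j_n}$, where $j_n=\lfloor(\log_2n)/(4d)\rfloor$, and let $A_n(x)$ be the cube containing $x$. Put $L_n=\lceil\sqrt{\log n}\,\rceil$. Levels $l$ are positive integers.

1. **Estimate the treatment tail.** Use the observations $i\le n$ with $X_i\in A_n(x)$.
   - Obtain $\hat\theta(x)$ by inserting their empirical quantiles into (2).
   - For the scale $\psi$ specified below, compute $\hat c$ and $\hat\kappa$ from $\hat\theta(x)$ by the corresponding row of the table.
   - Let $\hat S_n(l)$ be the proportion of these observations with $T_i>\psi(l)$.
2. **Choose a level** $\hat l\le L_n$ by one of the three rules below.
3. **Estimate the effects.** Let $\hat\omega_x$ be the mean of $Z_i$ over $i\le n$ with $X_i\in A_n(x)$ and $T_i>\psi(\hat l)$. Set it to zero if any ingredient is undefined. Return $\hat\omega=n^{-1}\sum_{i=n+1}^{2n}\hat\omega_{X_i}$.

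If $\tau_R=1$, all rules use $\psi(s)=1-e^{-s}$. The scales named below are for $\tau_R=\infty$.

**Rule A (deterministic).** Take $\psi(s)=s$ and $\hat l=L_n$.

**Rule B (doubling).** Take $\psi(s)=e^s$ if $\max_{i\le n}T_i>(\log n)^2$, where the maximum is over all cubes, and $\psi(s)=s$ otherwise. Let $\hat l$ be the largest $l\le L_n$ with
$$\hat c\,\hat S_n(2l)\le2\,\hat S_n(l)^2 .$$

**Rule C (lower envelope).** Take $\psi(s)=e^s$. With $\mathbb A=\{1/|\gamma|:\gamma\in\Gamma\}$, put
$$\tilde a=\max_{l\le L_n}\frac1l\log\frac{\hat\kappa}{2\hat S_n(l)},\qquad \hat a=\inf\big(\mathbb A\cap[\tilde a,\infty)\big).$$
Let $\hat l$ be the smallest minimiser over $l\le L_n$ of
$$\left|\frac{e^{\hat al}\hat S_n(l)}{\hat c}-1\right|+\frac1l .$$

Rule B uses the fact that, by (1), the square of a unit's exceedance probability at level $l$ is about $c$ times its exceedance probability at level $2l$. The second moment of the unknown propensity within a cube is therefore bounded by an observable tail probability. Rule C uses the fact that atypical units can make the tail of a cube heavier, but cannot make it appreciably lighter. The error of $\tilde a$ is therefore one-sided, in the spirit of Donoho (1988). This explains the asymmetry in Theorem 1(c).

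**Theorem 4 (Consistency).** *We have*
$$\mathbb E\int|\hat\omega_x-\omega_x|\,P_X(dx)\to0\qquad\text{and}\qquad\mathbb E|\hat\omega-\omega|\to0$$
*in each of the following cases:*

- *Rule A on $\mathcal P_{\rm Hol}(\Gamma)$;*
- *Rule B on $\mathcal P_{\rm cont}(\Gamma)$, under the condition of Theorem 1(b);*
- *Rule C on $\mathcal P_{\rm meas}(\Gamma)$, under the condition of Theorem 1(c).*

**Remark 2.** No rule uses the outcomes, and no regularity of $\mu_x$ in $x$ is required beyond measurability. Rule B does not use $\Gamma$ either. It is therefore consistent whenever $\theta$ is continuous and $\gamma$ vanishes either everywhere or nowhere. This includes every model with continuous $\tau,\sigma$ and a constant unknown shape.

## 5 Illustration

### 5.1 Simple example

Take $\psi(s)=s$, $a=1$ and a small $\eta>0$. A fraction $1-\eta$ of patients receive the dose $W_1$ and have slope $1$. The others receive an additional exponential dose of rate $1-\eta$ and have slope $2$. The true effect is $\omega=1+\eta$.

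The pooled dose has exactly the law of $W_{1-\eta}$ (Appendix C), so its GPD fit is perfect. Among patients with dose $t>0$, however, the first group has a share of at most $e^{-\eta t}$. Until the sample is large enough to resolve which covariate values define the groups, the data look like those from a homogeneous population with $\omega=2$. Theorem 3 shows that a single law can create this situation at infinitely many sample sizes.

### 5.2 Some sets of shapes

The table records whether $\omega$ is estimable.

| $\Gamma$ | Hölder $\theta$ | Continuous $\theta$ | Measurable $\theta$ |
|---|---|---|---|
| finite, without $0$ | yes | yes | yes |
| $\{1\}\cup\{1-1/k:k\ge2\}$ | yes | yes | yes |
| $\{1\}\cup\{1+1/k:k\ge2\}$ | yes | yes | no |
| $\{0\}$ | yes | yes | no |
| $(0,\infty)$ or $(-\infty,0)$ | yes | yes | no |
| $[0,\varepsilon]$ | yes | no | no |

## 6 Conclusion and future work

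An exact GPD tail reduces the propensity to three parameters, but estimating them consistently does not suffice for estimating the extreme treatment effect. With continuous parameters, the only obstruction is the coexistence of Gumbel and Fréchet tails in one population. With measurable parameters, even a constant shape that is only known to lie in an interval is an obstruction.

The negative results carry over to any larger model, including those that assume only a max-domain of attraction. The positive results rely on the exact GPD tail and say nothing about finite-sample accuracy. It remains open how much departure from the GPD the doubling rule tolerates, and which rates it attains on smoothness classes.

## A Appendix: Consistency

### A.1 Local estimates

Fix a nonrandom scale $\psi$ that is either the matched scale or the scale of Rule A. Put
$$S(l\mid x)=P(T>\psi(l)\mid X=x),\qquad z_l(x)=\mathbb E[Z\mid T>\psi(l),X=x].$$
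By unconfoundedness, $\mathbb E[Z\mid T=t,X=x]=\mu_x(t)/\max(1,|t|)$. This is bounded in modulus by $K$ and tends to $\omega_x$. Hence $|z_l|\le K$ and $z_l(x)\to\omega_x$.

For each $x$ there is an integer $k$ with $S(l\mid x)\ge e^{-kl}$ for all $l\ge1$. On the matched scale this follows from (1). For Rule A with $\tau_R=\infty$ it follows from $G_{\lambda,\gamma}\ge G_{\lambda,0}$.

Fix $x$, and let $\nu_n=P_X(\cdot\mid A_n(x))$. Define
$$S_n(l)=\int S(l\mid x')\,\nu_n(dx'),\qquad \nu_{n,l}(dx')=\frac{S(l\mid x')}{S_n(l)}\,\nu_n(dx').$$
Thus $\nu_{n,l}$ is the covariate law among the exceedances in the cube. Let $\hat M_n(l)$ be the empirical mean of $Z\,\mathbb 1\{T>\psi(l)\}$ in the cube. Its population value is $M_n(l)=S_n(l)\int z_l\,d\nu_{n,l}$.

Let $\mathcal G$ be the family of all sets
$$\{x':S(l\mid x')\ge re^{-kl}\ \text{for all }l\ge m\},\qquad \{x':|z_l(x')-r|\le1/j\ \text{for all }l\ge m\},$$
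with $r\in\mathbb Q$ and $j,k,m\in\mathbb N$. For Rule C we also allow $k\in\mathbb A$. Under the condition of Theorem 1(c), each $a\in\mathbb A$ has a gap $(a-\eta_a,a)$ disjoint from $\mathbb A$. These gaps are pairwise disjoint, so $\mathbb A$ is countable. Hence $\mathcal G$ is countable in all cases.

**Lemma A.1.** *For $P_X$-almost every $x$:*

*(i) $\nu_n(G)\to1$ for every $G\in\mathcal G$ containing $x$;*

*(ii) $S_n(l)\to S(l\mid x)$ for every $l$, and $\hat\theta(x)\to\theta(x)$ in probability;*

*(iii) $\displaystyle\max_{l\le2L_n}\frac{|\hat S_n(l)-S_n(l)|+|\hat M_n(l)-M_n(l)|}{S_n(l)}\to0$ in probability.*

*Proof.* The dyadic partitions are nested and generate the Borel sets. By martingale convergence, $\int f\,d\nu_n\to f(x)$ almost everywhere for each bounded Borel $f$. Apply this to the indicators of the sets in $\mathcal G$, to the functions $S(l\mid\cdot)$, and to $P(T\le t\mid X=\cdot)$ for rational $t$. This gives (i) and the first part of (ii).

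The cubes of side $2^{-j}$ with mass below $2^{-2jd}$ have total mass at most $2^{-jd}$. By Borel–Cantelli, for almost every $x$ we eventually have $P_X(A_n(x))\ge2^{-2j_nd}\ge n^{-1/2}$. The number $n_x$ of observations in the cube then exceeds $\sqrt n/2$ with probability tending to one. Given $n_x$, these observations are independent draws from the law conditional on $X\in A_n(x)$.

Consequently, their empirical distribution function converges in probability to $P(T\le t\mid X=x)$ at each rational $t$. The limit is continuous and strictly increasing near the quantiles (2), which proves the rest of (ii).

By Chebyshev's inequality and a union bound, the numerator in (iii) is $O_P(L_n^{1/2}n^{-1/4})$ uniformly in $l\le2L_n$. By (i), the denominator is eventually at least $\frac12e^{-2kL_n}=n^{-o(1)}$, with $k=k(x)$ as above. ∎

**Proof of Lemma 1.** Part 1 follows from the formula for $\mathbb E[Z\mid T=t,X=x]$ and dominated convergence. Part 2 is Lemma A.1(ii), which applies for every $\Gamma$ with the scale of Rule A.

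For part 3, once $n^{-1/2}<1-q$, the selection event has probability $n^{-1/2}$ given $X$. It is therefore independent of $X$. The number of selected observations tends to infinity in probability. Given this number, the selected $Z_i$ are i.i.d. with second moment at most $K^2$. Their mean tends to $\mathbb E[\omega_X]$ by part 1 and dominated convergence. ∎

### A.2 Balance implies consistency

**Lemma A.2.** *Let $x$ be as in Lemma A.1, and suppose that $\hat l\le L_n$ satisfies*

*(B1) $\hat l\to\infty$ in probability;*

*(B2) $\nu_{n,\hat l}(D)\to0$ in probability for every Borel set $D$ with $\nu_n(D)\to0$.*

*Then $\hat\omega_x\to\omega_x$ in probability.*

*Proof.* By Lemma A.1(iii),
$$\hat\omega_x=\hat M_n(\hat l)/\hat S_n(\hat l)=\int z_{\hat l}\,d\nu_{n,\hat l}+o_P(1).$$
Fix $j$. Since $z_l(x)\to\omega_x$, the point $x$ lies in some $G=\{x':|z_l(x')-r|\le1/j\text{ for all }l\ge m\}\in\mathcal G$, and then $|r-\omega_x|\le1/j$. On the event $\hat l\ge m$,
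$$\left|\int z_{\hat l}\,d\nu_{n,\hat l}-\omega_x\right|\le\frac2j+2K\,\nu_{n,\hat l}(G^c).$$
Apply (B1), Lemma A.1(i) and (B2), and then let $j\to\infty$. ∎

### A.3 Proof of Theorem 4

It suffices to show that $\hat\omega_x\to\omega_x$ in probability for almost every $x$. Indeed, the indices averaged in $\hat\omega_x$ depend only on $(X_i,T_i)_{i\le n}$, and $\mathbb E[Z^2\mid X,T]\le K^2$. Jensen's inequality gives $\mathbb E\hat\omega_x^2\le K^2$, so the first limit follows by uniform integrability and dominated convergence. The second follows from
$$\mathbb E|\hat\omega-\omega|\le\mathbb E\int|\hat\omega_x-\omega_x|\,P_X(dx)+K/\sqrt n .$$
We now verify (B1) and (B2) for each rule. The constants $a,c,\kappa$ are evaluated at $\theta(x)$.

**Rule A.** Condition (B1) is immediate. If $\tau_R=\infty$, then for large $l$,
$$\log S(l\mid x')=\log(1-q)-\int_0^{l-\tau(x')}\frac{ds}{\sigma(x')+\gamma(x')s}.$$
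If $\tau_R=1$, then for large $l$,
$$\log S(l\mid x')=\log(1-q)-\frac{l+\log(1-\tau(x'))}{|\gamma(x')|}.$$
Near $\theta(x)$, both expressions are Lipschitz in the parameter with constant $O(l^2)$. The oscillation of $\theta$ on $A_n(x)$ is $O(n^{-\eta})$ for some $\eta>0$. Hence $d\nu_{n,L_n}/d\nu_n\to1$ uniformly, which gives (B2).

**Rule B.** The set $\gamma(\mathcal X)$ is a compact interval contained in $\Gamma$. By the condition of Theorem 1(b), it equals $\{0\}$ or avoids $0$. Suppose that $\tau_R=\infty$. In the first case $P(T>t)\le Ce^{-t/C}$ for some $C$, so $nP(T>(\log n)^2)\to0$. In the second, $P(T>t)\ge t^{-C}$ for large $t$, so $nP(T>(\log n)^2)\to\infty$. The rule thus selects the matched scale with probability tending to one, and we may treat that scale as fixed. In particular, $\hat c\to c$ in probability.

By (1), $c\,S(2l\mid x)/S(l\mid x)^2\to1$. By Lemma A.1, every sufficiently large fixed $l$ therefore passes the doubling test with probability tending to one. This proves (B1).

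By the continuity of $\theta$ and the local uniformity in (1), there are $l_0,n_0$ such that
$$S(l\mid x')^2\le2c\,S(2l\mid x')\qquad\text{for all }l\ge l_0,\ n\ge n_0,\ x'\in A_n(x).$$
For such $l$ and $n$, the Cauchy–Schwarz inequality gives
$$\nu_{n,l}(D)^2\le\nu_n(D)\,\frac{\int S(l\mid x')^2\,\nu_n(dx')}{S_n(l)^2}\le2\nu_n(D)\,\frac{c\,S_n(2l)}{S_n(l)^2}.$$
By Lemma A.1(iii) and the definition of $\hat l$, the last ratio at $l=\hat l$ is at most $2+o_P(1)$. This proves (B2).

**Rule C.** Since $0\notin\Gamma$, the scale is matched, and $\hat c,\hat\kappa$ are consistent. Choose a rational $r\in(3\kappa/4,\kappa)$. By (1), the set $\{x':S(l\mid x')\ge re^{-al}\text{ for all }l\ge1\}\in\mathcal G$ contains $x$. By Lemma A.1(i), for large $n$,
$$S_n(l)\ge\tfrac34\kappa e^{-al}\qquad\text{for all }l\ge1 .$$
With probability tending to one, $2\hat S_n(l)\ge\hat\kappa e^{-al}$ therefore holds for all $l\le L_n$. This says that $\tilde a\le a$.

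For fixed $l$, the $l$-th term in the definition of $\tilde a$ converges in probability to $l^{-1}\log\{\kappa/(2S(l\mid x))\}$, which tends to $a$ as $l\to\infty$. Hence, with probability tending to one, $\tilde a\in(a-\eta_a,a]$, and on this event $\hat a=a$.

For fixed $l$, the criterion defining $\hat l$ now converges in probability to $|e^{al}S(l\mid x)/c-1|+1/l$. By (1), this is arbitrarily small for large $l$. So the minimum of the criterion tends to zero in probability. This gives (B1) and, by Lemma A.1(iii),
$$e^{a\hat l}S_n(\hat l)\to c\quad\text{in probability}.$$

Finally, take a rational $r\in(0,c)$. For some $m$, the point $x$ lies in $G=\{x':S(l\mid x')\ge re^{-al}\text{ for all }l\ge m\}\in\mathcal G$. If $\nu_n(D)\to0$, then on the event $\hat l\ge m$,
$$1-\nu_{n,\hat l}(D)\ \ge\ \nu_{n,\hat l}(G\setminus D)\ \ge\ \frac{r\,\nu_n(G\setminus D)}{e^{a\hat l}S_n(\hat l)}=\frac rc+o_P(1).$$
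Letting $r\uparrow c$ proves (B2). ∎

## B Appendix: Proofs of Lemma 2 and Theorem 2

### B.1 Proof of Lemma 2

We use a classical fact about the Yule process $(N_u)_{u\ge0}$, the pure birth process that jumps from $j$ to $j+1$ at rate $j$ (Athreya and Ney, 1972, Chapter III). If $N_0=j$, then $e^{-u}N_u$ is a martingale that converges almost surely and in $L^2$ to a gamma variable with shape $j$ and rate $1$.

Start the process at $N_0=N$ and put $M_u=e^{-u}N_u/N$. Its limit $M_\infty$ has mean $1$, variance $1/N$ and Laplace transform $G_{1,1/N}$. Let $\zeta=\inf\{u:|M_u-1|\ge\delta\}$, and define
$$(\Lambda,\Xi)=\begin{cases}(M_\zeta,\,1/N_\zeta)&\text{if }\zeta<\infty,\\ (M_\infty,\,0)&\text{if }\zeta=\infty.\end{cases}$$
The jumps of $M$ are at most $1/N\le\delta$, so $|\Lambda-1|\le2\delta$. Clearly $\Xi\le1/N$. Doob's inequality gives $P(\Xi>0)=P(\zeta<\infty)\le1/(N\delta^2)\le\delta$.

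On $\{\zeta<\infty\}$, the strong Markov property gives
$$\mathbb E[e^{-vM_\infty}\mid\mathcal F_\zeta]=(1+ve^{-\zeta}/N)^{-N_\zeta}=G_{\Lambda,\Xi}(v).$$
On $\{\zeta=\infty\}$ we have $e^{-vM_\infty}=G_{\Lambda,\Xi}(v)$. Taking expectations yields $G_{1,1/N}=\mathbb E\,G_{\Lambda,\Xi}$.

By Bayes' formula,
$$1-r(v)=(1+v/N)^{N+1}\,\mathbb E\big[\Lambda e^{-\Lambda v}\mathbb 1\{\Xi=0\}\big].$$
This is continuous in $v$ and tends to zero, because $1/2\le\Lambda\le3/2$. ∎

### B.2 Hiding a label in the covariate

The following device is standard; see Devroye and Györfi (1990) and Robins and Ritov (1997). We write $|\cdot|$ for Lebesgue measure.

**Lemma B.1.** *Let $X$ be uniform on $[0,1]$, and let $(T,Y)$ be drawn from a kernel that depends on $X$ and on a label. Let $Q$ be the law of $(X,T,Y)$ when the label has law $\pi$ and is independent of $X$. Partition $[0,1]$ into finitely many intervals $I_i$ of length at most $\Delta$, and draw independent labels $\xi_i\sim\pi$. Let $R_\xi$ be the law obtained by using the label $\xi_i$ on $I_i$. Then, for every event $B$ determined by $n$ observations,*
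$$|\mathbb E\,R_\xi^n(B)-Q^n(B)|\le n^2\Delta .$$

*Proof.* Condition on $X_1,\dots,X_n$. If they lie in distinct intervals, their labels are independent with law $\pi$, so the two conditional laws agree. The complementary event has probability at most $\binom n2\sum_i|I_i|^2\le n^2\Delta$. ∎

### B.3 Proof of Theorem 2

A law (3) is specified by a triple $\Pi=(\lambda,\gamma,p)$. We construct continuous triples $\Pi_k=(\lambda_k,\gamma_k,p_k)$ with laws $P_k$, increasing numbers $v_k$ and $n_k$, and decreasing sets $C_k$. Each $C_k$ is a finite union of nondegenerate closed intervals. Put $\delta_k=\varepsilon2^{-k}/(20n_k)$, so that $\sum_k\delta_k\le\varepsilon/10$. We maintain the following properties:

- $\gamma_k(x)=0$ and $p_k(\cdot,x)=0$ for $x\in C_k$;
- $p_k(v,\cdot)=0$ for $v\ge v_k$;
- with $s_k=\sum_{j<k}\delta_j$, we have $|C_k|\ge1-5s_k$, $|\log\lambda_k|\le4s_k$ and $0\le\gamma_k\le s_k$.

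Start with $\Pi_0=(1,0,0)$, $C_0=[0,1]$, $v_0=0$ and $n_0=1$. Given stage $k$, apply Lemma 2 with $\delta=\delta_k$ and $N=\lceil\delta^{-3}\rceil$. Put $h(v)=\min\{1,(v-v_k)_+\}$.

**Step 1: a law whose effect is close to 2.** Choose a finite union $C'$ of nondegenerate closed intervals in the interior of $C_k$, with $|C_k\setminus C'|\le\delta$. Choose a continuous $\chi$ with $\mathbb 1_{C'}\le\chi\le\mathbb 1_{C_k}$. Define $\Pi^*$ by
$$\lambda^*=\lambda_k,\qquad\gamma^*=\gamma_k+\chi/N,\qquad p^*(v,x)=p_k(v,x)+\chi(x)\,h(v)\,r(\lambda_k(x)v_+).$$
Its law $Q$ lies in $\mathcal D_\varepsilon$, and $p^*(v,\cdot)\to\chi$ uniformly. Its effect is $1+\int\chi\ge2-5s_k-\delta>2-\varepsilon$. By the assumed consistency, there is $n=n_{k+1}>n_k$ such that
$$Q^n(B)\le\delta,\qquad\text{where }B=\{\hat\omega_n\le2-\varepsilon\}.$$

**Step 2: moving the additional effect to a minority.** Use $(\Lambda,\Xi)$ as a label. At $x\in C'$, generate $(T,Y)$ from (3) with the triple
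$$\big(\Lambda\lambda_k(x),\ \Xi,\ h(\cdot)\mathbb 1\{\Xi>0\}\big).$$
At $x\notin C'$, use $\Pi^*$. Averaging over the label gives exactly $Q$. Indeed, for $x\in C'$, Lemma 2 shows that $V$ has survival function $G_{\lambda_k(x),1/N}$. Given $V=v$, the indicator in (3) equals one with probability $h(v)r(\lambda_k(x)v)$.

Apply Lemma B.1 with $\Delta=\delta/n^2$ and nondegenerate intervals that are each contained in $C'$ or disjoint from it. We obtain
$$\mathbb E\Big[R_\xi^n(B)+\sum_{I_i\subseteq C'}|I_i|\,\mathbb 1\{\Xi_i>0\}\Big]\le3\delta .$$
Fix labels for which the bracket is at most $3\delta$, and call the resulting triple $\Pi'$.

**Step 3: restoring continuity.** For each $I_i\subseteq C'$, choose a nondegenerate closed interval $I_i'$ in its interior, such that $|C'\setminus\bigcup I_i'|\le\delta/n$. Let $\phi:[0,1]\to[0,1]$ be continuous, equal to one on $\bigcup I_i'$, and supported in the interiors of these $I_i$. The triple $\phi\Pi'+(1-\phi)\Pi^*$ is continuous.

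Choose $v_{k+1}\ge v_k+1$ such that $P(V>v_{k+1}-1)\le\delta/n$ under this triple. Multiply its third component by $\min\{1,(v_{k+1}-v)_+\}$, and call the result $\Pi_{k+1}$. Let $C_{k+1}$ be the union of the $I_i'$ with $\Xi_i=0$.

Each of these two modifications changes the law of one observation by at most $\delta/n$ in total variation. Hence
$$P_{k+1}^{\,n_{k+1}}(\hat\omega_{n_{k+1}}\le2-\varepsilon)\le5\delta_k. \tag{5}$$
By construction,
$$|C_k\setminus C_{k+1}|\le5\delta_k,\qquad|\log(\lambda_{k+1}/\lambda_k)|\le4\delta_k,\qquad0\le\gamma_{k+1}-\gamma_k\le\delta_k, \tag{6}$$
and all the required properties hold at stage $k+1$. Moreover,
$$p_{k+1}(v,x)=p_k(v,x)\qquad\text{if }v\le v_k\text{ or }x\notin C_k. \tag{7}$$
On $C_{k+1}$, both $\Pi_k$ and $\Pi_{k+1}$ have $p=0$ and an exponential $V$. The total variation distance between exponential laws of rates $\lambda\le\lambda'$ is at most $1-\lambda/\lambda'\le\log(\lambda'/\lambda)$. Thus (6) gives $d_{\rm TV}(P_k,P_{k+1})\le9\delta_k$.

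**Step 4: the limit.** By (6), $\lambda_k$ and $\gamma_k$ converge uniformly to continuous functions with $|\log\lambda|\le\varepsilon$ and $0\le\gamma\le\varepsilon$. Also $\gamma\ge\gamma_1\not\equiv0$, since $\phi=0$ and $\chi=1$ at the endpoints of the intervals $I_i\subseteq C'$.

By (7), $p_k$ is eventually independent of $k$ on each bounded range of $v$, so its limit $p$ is continuous. If $x\in\bigcap_kC_k$, then $p(\cdot,x)=0$. If $x\notin C_k$ for some $k$, then (7) gives $p(\cdot,x)=p_k(\cdot,x)$, which vanishes beyond $v_k$. So the limit law $P$ lies in $\mathcal D_\varepsilon$, and for every $x$ we have $\mu_x(t)=t$ for all large $t$.

By Scheffé's lemma, $P_k\to P$ in total variation. Therefore
$$n_{k+1}\,d_{\rm TV}(P,P_{k+1})\le9n_{k+1}\sum_{j>k}\delta_j\le2^{-k}.$$
Together with (5), this yields $P(\hat\omega_{n_{k+1}}\le2-\varepsilon)\le5\delta_k+2^{-k}\to0$. ∎

### B.4 Verification of Remark 1

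In model (3), the conditional tail of $T$ is GPD with shape $\gamma(x)$ and
$$\sigma(x)=\frac{(1-q)^{-\gamma(x)}}{\lambda(x)},\qquad\tau(x)=x+\sigma(x)\,\frac{1-(1-q)^{\gamma(x)}}{\gamma(x)},$$
with the usual limit at $\gamma(x)=0$. So $\theta$ is continuous, and $x$ is a continuous function of $\theta(x)$. Conditioning on $\theta(X)$ is therefore the same as conditioning on $X$. Tail linearity given $\theta(X)$ holds with the continuous coefficients $\alpha=0$ and $\beta=(1+p_\infty)\circ\theta^{-1}$. Unconfoundedness holds exactly, $\mu_x(t)$ is jointly continuous, and the conditional density of $T$ is positive for all $t>1$.

It remains to check that the marginal law of $T$ lies in a max-domain of attraction. Let $\bar\gamma=\max\gamma>0$ and $0<\eta<\bar\gamma/2$. The set $\{\gamma\le\bar\gamma-\eta\}$ contributes $O(t^{-1/(\bar\gamma-\eta)})$ to $P(T>t)$. The nonempty open set $\{\gamma>\bar\gamma-\eta/2\}$ contributes at least a positive multiple of $t^{-1/(\bar\gamma-\eta/2)}$. Hence $\gamma(X)\to\bar\gamma$ in probability given $T>t$.

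For $s>1$, the ratio $P(T>st\mid X=x)/P(T>t\mid X=x)$ is at most one, and it tends to $s^{-1/\gamma(x)}$ uniformly on $\{\gamma\ge\bar\gamma/2\}$. Averaging it over $X$ given $T>t$ gives $P(T>st)/P(T>t)\to s^{-1/\bar\gamma}$. Thus $T$ is in the Fréchet domain.

## C Appendix: Proof of Theorem 3

If $0\in\Gamma$, take $\psi(s)=s$ and $a=1$. Otherwise, take $\gamma,\gamma_k\in\Gamma$ with $\gamma_k\to\gamma$ and $|\gamma_k|>|\gamma|$, and use the matched scale with $a=1/|\gamma|$. In both cases there are rates $a'<a$, arbitrarily close to $a$, for which $\psi(m(x)+W_{a'})$ has its shape in $\Gamma$. Call these rates admissible.

Let $P_{m,\beta}$ denote the law (4). The conditional density of $(\psi^{-1}(T),Y)$ given $X=x$ is continuous in $(m(x),\beta(x))$. By Scheffé's lemma and dominated convergence, $(m,\beta)\mapsto P_{m,\beta}$ is continuous in total variation. Hence, for $w\in[1,2]$ and $k\in\mathbb N$, the set
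$$\mathcal U_{w,k}=\big\{(m,\beta):P^n_{m,\beta}(|\hat\omega_n-w|\ge1/k)<1/k\ \text{for some }n\ge k\big\}$$
is open in $\mathcal M$. We show that it is dense.

Lipschitz pairs are dense in $\mathcal M$, so fix a Lipschitz pair $(m,\beta)$ and $0<\eta<1/(3k)$. Choose an admissible $a'$ with $1-a'/a<\eta$. Let the label $J$ be independent of $W_a$, equal to zero with probability $a'/a$, and exponential with rate $a'$ otherwise. The identity of Laplace transforms
$$\frac{a'}{a'+s}=\frac a{a+s}\left[\frac{a'}a+\Big(1-\frac{a'}a\Big)\frac{a'}{a'+s}\right]$$
shows that $J+W_a$ has the law of $W_{a'}$. This decomposition of the exponential law appears in Gaver and Lewis (1980). Bayes' formula gives
$$\rho(s):=P(J=0\mid J+W_a=s)=\frac{a'+b}{a+b}\,e^{-(a-a')s_+}.$$

Given $X=x$ and $J$, generate the data from (4) with location $m(x)+J$. Use the slope $\beta(x)$ if $J=0$ and the slope $w$ otherwise. Averaging over $J$ gives the observational law $Q$ of the unconfounded model
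$$T=\psi(m(X)+W_{a'}),\qquad Y(t)=t\Big[w+(\beta(X)-w)\,\mathbb 1\big\{U\le\rho(\psi^{-1}(t)-m(X))\big\}\Big]+\varepsilon_Y .$$
This model lies in $\mathcal P_{\rm Hol}(\Gamma)$. Since $\rho(s)\to0$ as $s\to\infty$, its effect is $w$. So there is $n\ge k$ with $Q^n(B)<\eta$, where $B=\{|\hat\omega_n-w|\ge1/k\}$.

Lemma B.1 with $\Delta=\eta/n^2$ gives
$$\mathbb E\Big[R_J^n(B)+\sum_i|I_i|\,\mathbb 1\{J_i>0\}\Big]<3\eta .$$
Fix labels for which the bracket is below $3\eta$. Then $R_J=P_{m',\beta'}$ for a pair $(m',\beta')\in\mathcal M$ that differs from $(m,\beta)$ on a set of measure less than $3\eta$. This pair lies in $\mathcal U_{w,k}$, which proves density.

By Baire's theorem, the intersection of the sets $\mathcal U_{w,k}$ over rational $w\in[1,2]$ and $k\in\mathbb N$ is a dense $G_\delta$. For a pair in this intersection, every rational $w\in[1,2]$ is a subsequential limit of $\hat\omega_n$ in probability. A diagonal argument extends this to every $w\in[1,2]$. ∎
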